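# On the price of underestimating the Bayes risk in ν-support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart proved that the risk of a ν-support vector machine with a universal kernel is asymptotically at most $\nu-\mathcal R_P$, provided that ν exceeds twice the Bayes risk $\mathcal R_P$. We carry this result across the threshold $2\mathcal R_P$ for Sobolev kernels of any order $m>d/2$ on $\mathbb R^d$, such as the Matérn and Laplace kernels. If the input density and the noise level stay away from their extreme values, the choice $\nu=2\mathcal R_P-t$ has asymptotic excess risk $t^{\gamma+o(1)}$ as $t\to0$, with the exact exponent $\gamma=2^{-d/(2m)}$. Under a much weaker assumption, every data-dependent choice $\nu_n\to2\mathcal R_P$ is strongly consistent. No smoothness of the distribution is needed. Finally, we show for all universal kernels that the bound $\nu-\mathcal R_P$ is not attained for any $\nu\in(2\mathcal R_P,1)$, which answers a question of Steinwart.

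## 1 Introduction

The ν-support vector machine (ν-SVM) of Schölkopf et al. [13] replaces the regularization constant of the classical SVM by a number $\nu\in(0,1]$. Steinwart [14] tied this number to the Bayes risk $\mathcal R_P$: if ν exceeds $2\mathcal R_P$ by $t>0$, then the asymptotic excess risk is at most $t$. This leaves out the value $2\mathcal R_P$ itself, and it gives no guarantee once the Bayes risk has been underestimated, however slightly. In this work we determine the cost of a small underestimate for kernels of Sobolev type.

We first fix the notation. Let $X\subset\mathbb R^d$ be compact, $Y:=\{-1,1\}$, and let $P$ be a Borel probability measure on $X\times Y$ with marginal $P_X$. We write $\pi$ for the Lebesgue density of the absolutely continuous part of $P_X$. The *risk* of $f:X\to Y$ is $\mathcal R_P(f):=P(f(x)\ne y)$. The *noise level* is $s(x):=\min_yP(y|x)$, and $f^*:X\to Y$ is a Bayes rule, so that $P(f^*(x)|x)=1-s(x)$. Then $\mathcal R_P=\int s\,dP_X$ and

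$$\mathcal R_P(f)-\mathcal R_P=\int_{\{f\ne f^*\}}(1-2s)\,dP_X .\tag{1}$$

The Lebesgue measure of a set $A$ is $|A|$, and $B_r$ is the closed ball of radius $r$ about $0$.

The training set $T=((x_1,y_1),\dots,(x_n,y_n))$ has law $P^n$. A statement holds *with overwhelming probability* (w.o.p.) if, for some $c>0$ and all sufficiently large $n$, it holds on a set of training sets of probability at least $1-e^{-cn}$. Here $c$ may depend on all quantities fixed beforehand.

A continuous kernel on $X$ is *universal* if its reproducing kernel Hilbert space (RKHS) $H$ is dense in $C(X)$. We mainly use the following kernels.

**Definition 1** *Let $m>d/2$ be real. We call*

$$k(x,x')=(2\pi)^{-d}\int e^{i\langle\xi,x-x'\rangle}\,\psi(\xi)^{-1}\,d\xi$$

*a* Sobolev kernel of order $m$ *if ψ is smooth and even, $\psi(\xi)\ge c(1+|\xi|)^{2m}$ for some $c>0$, $|\partial^j\psi(\xi)|\le C_j(1+|\xi|)^{2m-|j|}$ for all multi-indices $j$, and $\psi_0(\xi):=\lim_{h\downarrow0}h^{2m}\psi(\xi/h)$ exists for all ξ.*

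On $\mathbb R^d$ the RKHS of such a kernel is the Sobolev space $H^m$, with an equivalent norm. Hence $k$ is universal on $X$, and we take $H=H^m$. The Matérn kernels correspond to $\psi(\xi)=c(\sigma^2+|\xi|^2)^m$. The Laplace kernel $\exp(-\sigma|x-x'|)$ is the case $m=(d+1)/2$.

The ν-SVM solves

$$\text{minimize}\quad\|w\|_H^2-\nu\rho+\frac1n\sum_{i=1}^n\big(\rho-y_i(w(x_i)+b)\big)_+\qquad\text{over }w\in H,\ b\in\mathbb R,\ \rho\ge0\tag{2}$$

and returns $f_T^{k,\nu}:=\operatorname{sign}(w+b)$, with $\operatorname{sign}0:=1$. Our statements refer to every solution of (2), whenever there is one. A solution exists exactly if $\nu/2$ does not exceed the relative frequency of either label (cf. [3]). For $\nu<2\mathcal R_P$ this holds w.o.p. All results and proofs also cover the variant of (2) with $b=0$.

The main theorem of [14] states that for a universal kernel, $\nu>2\mathcal R_P$ and $\varepsilon>0$,

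$$\mathcal R_P(f_T^{k,\nu})\le\nu-\mathcal R_P+\varepsilon\qquad\text{w.o.p.}\tag{3}$$

Fan et al. [6] obtained a finite-sample bound of this type for a generalization of the ν-SVM, again for ν above the minimal hinge risk. Kanamori, Takeda and Suzuki [9] proved consistency for a related algorithm with other losses and a norm constraint. The consistency of the ν-SVM itself is described as unproved in [8, Sect. 5].

The difficulty for $\nu\le2\mathcal R_P$ is that the population version of (2) has the solution $w=0$, $\rho=0$. Below the threshold, a nontrivial classifier exists only because it fits label noise. For least squares, fitting noise with Sobolev kernels is known to cause inconsistency [11, 7]. We need matching upper and lower bounds for the effect on the classification risk.

## 2 Results

We first show that (3) extends beyond the threshold, uniformly in ν.

**Theorem 1** *Let $k$ be a Sobolev kernel of order $m$, and assume that $\{\pi>0,\ 0<s<1/2\}$ has positive Lebesgue measure. Then there is a $C>0$ such that for every $\varepsilon\in(0,1]$, with overwhelming probability,*

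$$\mathcal R_P(f_T^{k,\nu})\le\nu-\mathcal R_P+\varepsilon\qquad\text{simultaneously for all }\ \nu\ge2\mathcal R_P-\exp\big(-C\varepsilon^{-2-d/m}\big).$$

Thus any strongly consistent estimate of the Bayes risk may be used, even one computed from $T$, and it need not be an upper bound.

**Corollary 1** *Under the assumptions of Theorem 1, let $\nu_n=\nu_n(T)$ converge almost surely to $2\mathcal R_P$. Then $\mathcal R_P(f_T^{k,\nu_n})\to\mathcal R_P$ almost surely.*

Our main result gives the exact exponent of the excess risk below the threshold.

**Theorem 2** *Let $k$ be a Sobolev kernel of order $m$ and put*

$$\gamma:=2^{-d/(2m)} .$$

*Assume that $P_X$ is absolutely continuous and that, for some $c_0>0$, we have $c_0\le\pi\le1/c_0$ and $c_0\le s\le1/2-c_0$ $P_X$-almost surely. Then for all $0<\gamma_1<\gamma<\gamma_2$ there is a $t_0>0$ such that for every $t\in(0,t_0)$ and $\nu:=2\mathcal R_P-t$, with overwhelming probability,*

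$$t^{\gamma_2}\ \le\ \mathcal R_P(f_T^{k,\nu})-\mathcal R_P\ \le\ t^{\gamma_1}.$$

The exponent does not depend on $P$, and $\pi$, $s$ and $f^*$ need only be measurable. For the Laplace kernel on the line, $\gamma=1/\sqrt2$. We obtain a two-sided version of [14, Cor. 1].

**Corollary 2** *Under the assumptions of Theorem 2, let $0<\gamma_1<\gamma$. There is a $C>0$ such that for every estimate $\mathcal R\in(0,1/2]$ of the Bayes risk, almost surely,*

$$\limsup_{n\to\infty}\mathcal R_P(f_T^{k,2\mathcal R})\le\mathcal R_P+2(\mathcal R-\mathcal R_P)_++C(\mathcal R_P-\mathcal R)_+^{\gamma_1}.$$

*For $\gamma_1>\gamma$ there is no such constant.*

Some assumption on $P$ is necessary. Let $P_X$ be uniform on two points with opposite Bayes labels and $s=1/4$. For $\nu<1/2=2\mathcal R_P$, w.o.p. every function has empirical hinge risk larger than ν. Then (2) forces $w=0$, and the risk is $1/2$.

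The idea behind the exponent is as follows. Where $f^*=1$, the normalized solution $g=(w+b)/\rho$ stays near $1$, except at rare clusters of wrong labels. A cluster causes errors when it pulls $g$ down by $1$. It contributes to $2\mathcal R_P-\nu$ only when it pulls $g$ down by $2$. Doubling the depth multiplies the required volume, and hence the logarithm of the cluster's probability, by $2^{d/(2m)}$.

In [14, Sect. 4] it is asked whether the upper bound $\nu-\mathcal R_P$ is also a lower bound. Our last result shows that it is not: ε in (3) can be made negative.

**Theorem 3** *For every universal kernel $k$, every $P$ and every $\nu\in(2\mathcal R_P,1)$ there is a $\delta>0$ such that $\mathcal R_P(f_T^{k,\nu})\le\nu-\mathcal R_P-\delta$ with overwhelming probability.*

## 3 Conclusions

In the setting of Theorem 2 the choice $\nu=2\mathcal R_P$ is asymptotically optimal, and the two ways of missing it have different costs. Exceeding it by a small $t$ costs at most $t$. Falling short by $t$ costs $t^{\gamma+o(1)}$, which is of larger order. This justifies the preference for upper estimates of the Bayes risk in [14].

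Theorems 1 and 2 do not cover the Gaussian kernel. Since $\gamma\to1$ as $m\to\infty$, one may ask whether its exponent is $1$. We also leave open the exact behaviour when $s$ approaches $0$ or $1/2$.

## 4 Proofs of the theorems

The letters $C,c$ denote positive constants independent of $n$ and $T$. Let $\ell_T(g):=\frac1n\sum_i(1-y_ig(x_i))_+$. For $\rho>0$, a *ρ-pair* consists of a function $g=f+b$ with $f\in H$, $b\in\mathbb R$, and a nonzero $\alpha\in[0,1]^n$ such that

$$2\rho f=\frac1n\sum_i\alpha_iy_ik(x_i,\cdot),\qquad\sum_i\alpha_iy_i=0,\qquad\alpha_i=\begin{cases}1&\text{if }y_ig(x_i)<1,\\0&\text{if }y_ig(x_i)>1.\end{cases}\tag{4}$$

In the variant without offset, the second condition is replaced by $b=0$. We write

$$\bar\alpha:=\frac1n\sum_i\alpha_i,\qquad D:=\frac1n\sum_{i:\,y_i\ne f^*(x_i)}(1-\alpha_i).$$

The first lemma collects standard facts relating the ν-SVM to the classical SVM (cf. [3, 13]).

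**Lemma 1** *(i) If $T$ contains both labels, a ρ-pair exists for each $\rho>0$. A solution of (2) with $\rho>0$ yields a ρ-pair with $g=(w+b)/\rho$ and $\bar\alpha=\nu$.*

*(ii) Every ρ-pair satisfies $\ell_T(g)+2\rho\|f\|_H^2=\bar\alpha$ and $|b|\le1+\|f\|_\infty$.*

*(iii) If some $\rho_0$-pair has $\bar\alpha<\nu$, then every solution of (2) has $\rho\ge\rho_0$.*

*Proof:* The conditions (4) are the Karush–Kuhn–Tucker conditions of (2) for fixed ρ, and stationarity in ρ reads $\bar\alpha=\nu$. If $\alpha=0$, then $f=0$ and $y_ib\ge1$ for all $i$, so only one label occurs. This proves (i).

By (4) we have $\alpha_iy_ig(x_i)=\alpha_i-(1-y_ig(x_i))_+$, and the mean of the left side is $2\rho\|f\|_H^2$. If $|b|>1+\|f\|_\infty$, then α vanishes on one class and hence on both. This proves (ii).

In (iii), the pair yields a solution of (2) with parameter $\bar\alpha$. Adding the two optimality inequalities gives $(\nu-\bar\alpha)(\rho-\rho_0)\ge0$. ◄

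Except in the proof of Theorem 3, $k$ is from now on a Sobolev kernel. For a real number $N\ge1$, which is always fixed as $n\to\infty$, put

$$h:=(N/n)^{1/d},\qquad\rho_N:=h^{2m}/2 .$$

For a ρ-pair, let $E\subset\mathbb R^d$ be the union of the balls $x_i+B_h$ over all $i$ with $y_i\ne f^*(x_i)$ and $\alpha_i<1$. Finally, let

$$\mathcal A:=\{(a_+,a_-):a_+>a_->0\},\qquad a(x):=\big(\pi(x)(1-s(x)),\ \pi(x)s(x)\big).$$

The following lemma is the core of the paper. It is proved in Section 5, together with the simpler Lemmas 3 and 4 that are used below.

**Lemma 2** *For each $a\in\mathcal A$ there is a $J=J(a)\in(0,\infty)$ with the following property. For every $\eta\in(0,1)$ there are an open neighbourhood $O\subset\mathcal A$ of $a$, a $\theta\in(0,1]$ and an $N_0\ge1$ such that for all $N\ge N_0$ and all measurable $Z\subset\{x\in X:a(x)\in O\}$, w.o.p. every ρ-pair with $\rho_N\le\rho\le(1+\theta)\rho_N$ satisfies*

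$$|Z\cap\{f^*g\le0\}|\le|Z|e^{-(1-\eta)NJ},\qquad|Z\cap E|\le|Z|e^{-(1-\eta)NJ/\gamma},\tag{5}$$

$$|Z\cap\{f^*g<0\}|\ge|Z|e^{-(1+\eta)NJ},\qquad D\ge|Z|e^{-(1+\eta)NJ/\gamma}.\tag{6}$$

**Proof of Theorem 1:** By assumption, the image of Lebesgue measure on $X$ under $a(\cdot)$ charges $\mathcal A$. Choose $a\in\mathcal A$ in its support and apply Lemma 2 with $\eta=1/2$ and $Z:=\{x\in X:a(x)\in O\}$. Then $|Z|>0$.

Let $N:=C_1\varepsilon^{-2-d/m}$, where $C_1$ exceeds both $N_0$ and the constant of Lemma 3. Put $\delta:=|Z|e^{-2NJ/\gamma}$, so that $\delta\ge\exp(-C\varepsilon^{-2-d/m})$ with $C$ independent of ε. W.o.p. a $\rho_N$-pair exists, and by (6) and Lemma 4 it satisfies

$$\bar\alpha\le2\mathcal R_P-2D+\delta/2<2\mathcal R_P-\delta .$$

By Lemma 1(iii), all solutions of (2) for all $\nu\ge2\mathcal R_P-\delta$ then have $\rho\ge\rho_N$. By Lemma 3, w.o.p. all of them have risk at most $\nu-\mathcal R_P+\varepsilon$. ◄

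**Proof of Theorem 2:** Choose $\eta\in(0,1/2)$ with $\gamma_1\le\gamma\frac{1-2\eta}{1+2\eta}$ and $\gamma\frac{1+2\eta}{1-2\eta}\le\gamma_2$. Almost everywhere on $Z:=\{\pi>0\}$, the function $a(\cdot)$ takes values in a compact subset of $\mathcal A$. Cover this subset by finitely many neighbourhoods $O_l$ of points $a^l$, as given by Lemma 2. Up to a null set, partition $Z$ into sets $Z_l\subset\{a(\cdot)\in O_l\}$, keeping only indices with $|Z_l|>0$. Let $J$ and θ be the smallest of the corresponding numbers $J(a^l)$ and $\theta_l$, and write $u:=e^{-NJ}$.

We claim that there is an $N_1$ such that for each $N\ge N_1$, w.o.p. every ρ-pair with $\rho_N\le\rho\le(1+\theta)\rho_N$ satisfies

$$u^{1+2\eta}\le\mathcal R_P(\operatorname{sign}g)-\mathcal R_P\le u^{1-2\eta},\qquad u^{(1+2\eta)/\gamma}\le2\mathcal R_P-\bar\alpha\le u^{(1-2\eta)/\gamma}.\tag{7}$$

Since $2c_0^2\le(1-2s)\pi\le1/c_0$ almost everywhere on $Z$, the first two inequalities follow from (1), (5) and (6). Constant factors are absorbed by taking $N_1$ large. The third inequality follows from (6) and Lemma 4.

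For the fourth, let $\hat\pi(x):=(N|B_1|)^{-1}\#\{i:|x-x_i|\le h\}$. Each sample contributes mass $1/n$ to $\hat\pi$, so

$$D\le\int_E\hat\pi\,dx\le N|Z\cap E|+V,\qquad V:=\int(\hat\pi-N\mathbf 1_Z)_+\,dx .$$

Since $\mathbb E\hat\pi\to\pi$ in $L_1$, the contribution of $\mathbb R^d\setminus Z$ to $\mathbb EV$ tends to $0$. The variable $N|B_1|\hat\pi(x)$ is binomial with mean at most $N|B_1|/c_0$. Using $z_+\le e^z$, we get

$$\mathbb E(\hat\pi(x)-N)_+\le(N|B_1|)^{-1}\exp\big(N|B_1|(2/c_0-N)\big).$$

Changing one sample changes $V$ by at most $2/n$. The bounded differences inequality [10] therefore gives $V\le e^{-cN^2}$ w.o.p. for large $N$, with $c$ independent of $N$. Together with (5) and Lemma 4, this completes the proof of (7).

Now let $t<t_0:=e^{-(1+2\eta)N_1J/\gamma}$. By (7) and Lemma 1(iii), w.o.p. every solution of (2) has $\rho\ge\rho_{N_1}$. By Lemma 3 with $\varepsilon=t/2$, there is an $N_2$ such that w.o.p. every solution has $\rho<\rho_{N_2}$, since otherwise its risk would be at most $\mathcal R_P-t/2$.

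The interval $[\rho_{N_1},\rho_{N_2}]$ is covered by the intervals $[\rho_N,(1+\theta)\rho_N]$ for finitely many $N\ge N_1$ that do not depend on $n$. So w.o.p. every solution satisfies (7) for one of these $N$, with $2\mathcal R_P-\bar\alpha=t$. Eliminating $u$ gives the assertion. ◄

**Proof of Corollaries 1 and 2:** Apply the Borel–Cantelli lemma to Theorems 1 and 2. In Corollary 2, the range $2(\mathcal R_P-\mathcal R)\ge t_0$ is covered by enlarging $C$. Its last assertion follows from the lower bound of Theorem 2, with an exponent strictly between γ and $\gamma_1$. ◄

**Proof of Theorem 3:** Since $H$ is dense in $L_1(P_X)$ and $\mathbb E(1-yf^*(x))_+=2\mathcal R_P$, there are $\varphi\in H$ and $u>0$ with $\ell_T(\varphi)\le\nu-u$ w.o.p. Inserting $(\rho\varphi,0,\rho)$ with a small fixed ρ shows that the value of (2) is at most $-c_1$, for a constant $c_1>0$. Every solution then has $\rho\ge c_1$. By Lemma 1(ii) the value equals $-\rho^2\|f\|_H^2$, so $\rho^2\|f\|_H^2\ge c_1$. Let $K:=\max_xk(x,x)$.

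Suppose that $\rho\le2K$. Then $\ell_T(g)=\nu-2\rho\|f\|_H^2\le\nu-c_1/K$. By Lemma 1(ii), $g$ lies in a fixed precompact subset of $C(X)$. A finite net, Hoeffding's inequality and (8) below show that w.o.p. the risk of every such solution is at most $\nu-\mathcal R_P-c_1/(2K)$.

Suppose that $\rho>2K$. Then $\|f\|_\infty<1/4$ by (4). As $\nu<1$, some $\alpha_i$ is less than $1$, so $|g(x_i)|\ge1$ and $|b|>3/4$. Thus $g$ has constant sign. The samples with the opposite label have $\alpha_i=1$, so by (4) their relative frequency is $\nu/2$. Hence, for any fixed $\varepsilon>0$, w.o.p. the risk of every such solution is at most $\nu/2+\varepsilon$. Since $\nu/2<\nu-\mathcal R_P$, the assertion follows. ◄

## 5 Proofs of the lemmas

We begin with two elementary estimates. The first uses the standard covering argument and Zhang's comparison inequality [16].

**Lemma 3** *There is a $C>0$ such that for $\varepsilon\in(0,1]$ and $N\ge C\varepsilon^{-2-d/m}$, w.o.p. every ρ-pair with $\rho\ge\rho_N$ satisfies $\mathcal R_P(\operatorname{sign}g)\le\bar\alpha-\mathcal R_P+\varepsilon$.*

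*Proof:* Let $\hat g$ be $g$ clipped to $[-1,1]$. By (1),

$$\mathbb E\big(1-y\hat g(x)\big)=2\mathcal R_P+\int(1-2s)|\hat g-f^*|\,dP_X\ge\mathcal R_P+\mathcal R_P(\operatorname{sign}g).\tag{8}$$

The empirical mean of $1-y\hat g(x)$ is at most $\ell_T(g)\le\bar\alpha$. By Lemma 1(ii), $\|f\|_H\le h^{-m}$ and $|b|\le1+Ch^{-m}$.

For $\delta\le1$, the unit ball of $H^m$ has a δ-net in $C(X)$ of size $\exp(C\delta^{-d/m})$ (see [5, Ch. 3]). So the functions $g$ in question have an $\varepsilon/4$-net of size $\exp(C\varepsilon^{-d/m}n/N)$ times a polynomial in $n$. For each element of the net, the two means differ by more than $\varepsilon/2$ with probability at most $2e^{-n\varepsilon^2/8}$. A union bound finishes the proof. ◄

The link between the sum of the multipliers and $2\mathcal R_P$ goes back to Steinwart's work on sparseness [15]. We need it with the correction term $D$.

**Lemma 4** *For all $N\ge1$ and $\varepsilon>0$, w.o.p. every ρ-pair with $\rho\le2\rho_N$ satisfies $|2\mathcal R_P-\bar\alpha-2D|\le\varepsilon$.*

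*Proof:* Let $r_T$ be the fraction of samples with $y_i\ne f^*(x_i)$. Then

$$\frac1n\sum_i\alpha_iy_if^*(x_i)=\bar\alpha-2r_T+2D .$$

Choose $\varphi\in H$ with $\int|\varphi-f^*|\,dP_X\le\varepsilon/4$. W.o.p. we have $\frac1n\sum_i|\varphi-f^*|(x_i)\le\varepsilon/3$ and $|r_T-\mathcal R_P|\le\varepsilon/6$. Finally,

$$\Big|\frac1n\sum_i\alpha_iy_i\varphi(x_i)\Big|=2\rho|\langle f,\varphi\rangle_H|\le\sqrt{2\rho}\,\|\varphi\|_H,$$

and this tends to $0$ as $n\to\infty$. ◄

The rest of the section leads to Lemma 2. We will magnify the SVM by the factor $1/h$ around a point and study the resulting equation on $\mathbb R^d$. Since $m>d/2$, we can fix numbers $p,q,\zeta,\beta$ with

$$m<q<p-d/2,\qquad p<2m,\qquad m/q<\zeta<1,\qquad0<\beta<\min\{1,m-d/2\}.$$

Then $p>d$, and $H^m$ embeds into the bounded β-Hölder functions. Let

$$\omega(x):=(1+|x|^2)^{-p/2},\qquad W:=\{g:\omega g\in H^m\},\qquad A_g(r):=\|\omega\,g(r\,\cdot)\|_2 .$$

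The space $W$ contains $H^m$ and the constants, and it is invariant under translations and dilations.

For $h\in(0,1]$ let $L_h$ be the Fourier multiplier with symbol $\psi_h(\xi):=h^{2m}\psi(\xi/h)$, and let $L_0$ have symbol $\psi_0$. For $g\in W$ we define the distribution $L_hg$ by $\langle L_hg,\varphi\rangle:=\int g\,L_h\varphi\,dx$. Part (i) of the next lemma justifies this. Part (ii) is a weighted form of Gårding's inequality.

**Lemma 5** *(i) For $\varphi\in C_c^\infty$ we have $|L_h\varphi(x)|\le C_\varphi(1+|x|)^{-d-2m}$ for all $h\in[0,1]$. Moreover, $\omega^{-1}L_h\varphi\to\omega^{-1}L_0\varphi$ in $L_2$ as $h\to0$.*

*(ii) Let $g\in W$, and suppose that $L_hg$ is a signed Radon measure σ with $\int\omega\,d|\sigma|<\infty$. Then, with constants independent of $g$ and $h\in[0,1]$,*

$$c\|\omega g\|_{H^m}^2\le\int\omega^2g\,d\sigma+C\|\omega g\|_2^2 .\tag{9}$$

*Proof:* We have $\psi_h(\xi)\ge c(h+|\xi|)^{2m}$ and $|\partial^j\psi_h(\xi)|\le C_j(h+|\xi|)^{2m-|j|}$. By the Arzelà–Ascoli theorem this extends to $h=0$, $\xi\ne0$. Take a smooth even $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B_1$ and vanishes outside $B_2$. Write $L_h=L'+L''$, with symbols $\chi\psi_h$ and $(1-\chi)\psi_h$ and convolution kernels $K'$ and $K''$.

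Decompose χ into the functions $\chi(\xi/t)-\chi(2\xi/t)$ with dyadic $t\in(h,1]$ and, if $h>0$, one function $\chi(\xi/t)$ with dyadic $t\in(h/2,h]$. The corresponding piece of $\chi\psi_h$ is supported in $B_{2t}$, and its $j$-th derivative is bounded by $C_jt^{2m-|j|}$. Its kernel is therefore bounded by $Ct^{d+2m}(1+t|x|)^{-d-2m-1}$. Summation gives

$$|K'(x)|\le C(1+|x|)^{-d-2m}.$$

The functions $L''\varphi$ are bounded in the Schwartz space, so the bound in (i) follows. The convergence in (i) holds pointwise, and hence in $L_2$ by dominated convergence.

For (ii), let $F\in C_c^\infty$. We use $|\partial^j\omega|\le C_j\omega$ and $\omega(x)/\omega(x')\le C(1+|x-x'|)^p$. Since $p<2m$, Young's inequality shows that $F\mapsto\omega L'(F/\omega)$ is bounded on $L_2$.

Next fix an integer $M>2m+d$. For $|j|=M$, the distribution $x^jK''$ is a bounded, rapidly decreasing function, because all derivatives of its Fourier transform are integrable. Taylor expansion of $\omega(x)$ about the integration variable $x'$ gives

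$$\omega L''(F/\omega)=\sum_{|j|<M}\frac1{j!}\,(x^jK'')*\Big(\frac{\partial^j\omega}{\omega}F\Big)+\int\tilde K(\cdot,x')F(x')\,dx',$$

with $|\tilde K(x,x')|\le C(1+|x-x'|)^{-d-1}$. The term $j=0$ is $L''F$. For $j\ne0$, convolution with $x^jK''$ is a multiplier of order at most $2m-1$, and all derivatives of $\partial^j\omega/\omega$ are bounded. Altogether, with $m':=\max\{m-1,0\}$,

$$\omega L_h(F/\omega)=L''F+\mathcal EF,\qquad\|\mathcal EF\|_{H^{-m}}\le C\|F\|_{H^{m'}} .$$

By density this extends to $F=\omega g$, for which the left side is the finite measure $\omega\sigma$. Pair both sides with $F$. Then (9) follows from $\langle L''F,F\rangle\ge c\|F\|_{H^m}^2-C\|F\|_2^2$ and the interpolation inequality $\|F\|_{H^{m'}}\le\delta\|F\|_{H^m}+C_\delta\|F\|_2$. ◄

We will also use the identities

$$L_h1=h^{2m}\psi(0),\qquad L_{hr}\big(g(r\,\cdot)\big)=r^{2m}(L_hg)(r\,\cdot),\qquad L_1k(x,\cdot)=\delta_x .\tag{10}$$

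From now on we fix $a\in\mathcal A$, and constants may depend on $a$. Let $\mathcal M$ be the space of nonnegative Radon measures on $\mathbb R^d\times Y$, with the vague topology, which is metrizable. The two components of $\mu\in\mathcal M$ are denoted by $\mu_\pm$. Let $\lambda=\lambda_a\in\mathcal M$ have the components $a_\pm\,dx$, and define $\mu^r$ by $\mu^r_\pm(A):=r^{-d}\mu_\pm(rA)$.

For $g\in W$ and measurable $\alpha:\mathbb R^d\times Y\to[0,1]$ we consider the system

$$\kappa L_hg=\alpha(\cdot,1)\mu_+-\alpha(\cdot,-1)\mu_-+\tau,\qquad\alpha=\begin{cases}1&\mu\text{-a.e. on }\{yg(x)<1\},\\0&\mu\text{-a.e. on }\{yg(x)>1\},\end{cases}\tag{11}$$

with constants $\kappa\in[1,2]$ and $\tau\in\mathbb R$. Given a finite family $\mathcal Q$ of closed cubes, we call μ *$K$-regular at scale $r$* if

$$\int\omega\,d\mu^r\le K\int\omega\,d\lambda\qquad\text{and}\qquad\mu^r_\pm(Q)\ge\lambda_\pm(Q)/K\quad\text{for all }Q\in\mathcal Q .$$

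The next lemma carries a growth bound from one scale to the next smaller one. This strategy is borrowed from large-scale regularity theory in homogenization [2, 1].

**Lemma 6** *There are $\mathcal Q$, $r_0\ge1$ and $C$ with the following property. Let (11) hold, let $r\ge r_0$, $hr\le1$ and $|\tau|\le r^{-m}$, and let μ be 3-regular at scale $r$. If $A_g(r)\le ur^q$ with $u\in[1,2]$, then*

$$\|\omega\,g(r\,\cdot)\|_{H^m}\le Cr^q\qquad\text{and}\qquad A_g(r/2)\le u(r/2)^q .$$

*Proof:* Apply (9) to $G:=g(r\,\cdot)$ and $L_{hr}$, using (10). We have $\alpha yg\le1-(1-yg)_+$ μ-a.e., and $r^{2m}|\tau|\int\omega^2|G|\,dx\le Cr^mA_g(r)$. Hence

$$\|\omega G\|_{H^m}^2+r^{2m}\int\omega^2(1-yG)_+\,d\mu^r\le C\big(A_g(r)^2+r^{2m}\big)\le Cr^{2q},\tag{12}$$

with constants independent of $\mathcal Q$. This gives the first assertion.

As $|x|\to\infty$ we have $\omega(2x)/\omega(x)\to2^{-p}$. Since $d-2p<-2q$, there is a cube $Q_0$ with

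$$\vartheta:=2^d\sup_{x\notin Q_0}\frac{\omega(2x)^2}{\omega(x)^2}<2^{-2q}.$$

Let $\mathcal Q$ be a tiling of $Q_0$ by cubes of side $l$. By (12), the oscillation of $G$ on each $Q\in\mathcal Q$ is at most $Cl^\beta r^q$, with $C$ independent of $l$. For one of the two labels $y$ we have $(1-yG)_+\ge\min_Q|G|$ on $Q$. So regularity and (12) give $\min_Q|G|\le Cl^{-d}r^{2q-2m}$. Therefore

$$A_g(r/2)^2=2^d\int\omega(2x)^2G(x)^2\,dx\le C\big(l^\beta+l^{-d}r^{q-2m}\big)^2r^{2q}+\vartheta u^2r^{2q}.$$

Since $q<2m$, we can choose first $l$ and then $r_0$ so that the first term is at most $(2^{-2q}-\vartheta)r^{2q}$. ◄

We fix $\mathcal Q$ and $r_0$ accordingly. Let $R\ge r_0$ be dyadic and $\theta\in(0,1]$. We call $(g,\alpha)$ a *$(\theta,R)$-solution for μ* if

- (11) holds with $\kappa-1$, $h$ and $|\tau|$ at most θ,
- μ is 3-regular at scale $R$, and
- $A_g(r)\le r^q$ for all dyadic $r\in[R,1/\theta]$.

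Lemma 6 yields the following criterion.

**(∗)** Given $C_0$, θ and $R$, let $h>0$ be sufficiently small. Suppose that (11) holds with $\kappa\le1+\theta$, $|\tau|\le C_0h^m$ and $\|g\|_\infty\le C_0h^{-m}$, and that μ is 3-regular at all dyadic scales in $[R,h^{-\zeta}]$. Then $(g,\alpha)$ is a $(\theta,R)$-solution.

Indeed, $\zeta q>m$ gives $A_g(r)\le r^q$ at the largest of these scales. Since $\zeta<1$, we have $hr\le1$ and $|\tau|\le r^{-m}$ at all of them, so Lemma 6 can be iterated.

An *exact solution for μ* is a solution of (11) with $\kappa=1$, $h=\tau=0$ and bounded $g$. We study exact solutions for measures of finite entropy

$$I(\mu):=\int\Psi\Big(\frac{d\mu}{d\lambda}\Big)\,d\lambda,\qquad\Psi(z):=z\log z-z+1,$$

where $I(\mu):=\infty$ unless $\mu\ll\lambda$. The functional $I$ is convex and translation invariant, its sublevel sets are compact, and $I(\mu^r)=r^{-d}I(\mu)$. For each $\delta>0$, the inequality $|z-1|\le\delta+C_\delta\Psi(z)$ gives

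$$|\mu-\lambda|\le\delta\lambda+\sigma,\qquad\text{where σ has total mass at most }C_\delta I(\mu).\tag{13}$$

Applying this to $\mu^r$, we find for each $K$ a dyadic $R(K)\ge r_0$ such that every μ with $I(\mu)\le K$ is 3-regular at all scales $r\ge R(K)$.

**Lemma 7** *Let $\theta_j\to0$ and $\mu_j\to\mu$ with $I(\mu)<\infty$. Let $(g_j,\alpha_j)$ be a $(\theta_j,R)$-solution for $\mu_j$. Then there is an exact solution $(g,\alpha)$ for μ such that, along a subsequence, $g_j\to g$ locally uniformly and $\alpha_j\mu_j\to\alpha\mu$ vaguely.*

*Proof:* By Lemma 6, the functions $\omega g_j(R\,\cdot)$ are eventually bounded in $H^m$, and so are the $\omega g_j$. Along a subsequence, $\omega g_j\to\omega g$ weakly in $H^m$ and locally uniformly. Since $0\le\alpha_j\mu_j\le\mu_j$, we may also assume $\alpha_j\mu_j\to\alpha\mu$ with $0\le\alpha\le1$.

The equation in (11) passes to the limit by Lemma 5(i). On a compact subset of the open set $\{yg(x)<1\}$ we eventually have $\alpha_j\mu_j=\mu_j$. Hence $\alpha=1$ μ-a.e. on this open set. In the same way, $\alpha=0$ μ-a.e. on $\{yg(x)>1\}$.

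It remains to show that $g$ is bounded. By Fatou's lemma, $A_g(r)\le r^q$ for all dyadic $r\ge R$. For $z\in\mathbb R^d$, the ratio $\omega(\cdot-z/r)/\omega$ tends to $1$ uniformly as $r\to\infty$. So $A_{g(z+\cdot)}(r)\le2r^q$ for all large dyadic $r$. All translates of μ have the same entropy. We can thus iterate Lemma 6 with $u=2$ down to the scale $R(I(\mu))$. Its first assertion then bounds $|g(z)|$ independently of $z$. ◄

**Lemma 8** *Every μ with $I(\mu)<\infty$ has an exact solution, and its first component $g_\mu$ is unique. If $\mu_j\to\mu$ and $\sup_jI(\mu_j)<\infty$, then $g_{\mu_j}\to g_\mu$ locally uniformly.*

*Proof:* For existence, let $\tilde\mu$ be the restriction of μ to $B_{1/h}\times Y$. Let $f$ minimize the coercive, continuous, convex functional

$$\tfrac12\langle L_hf,f\rangle+\int(1-yf)_+\,d\tilde\mu$$

on $H^m$. The subdifferential optimality condition is (11) for $\tilde\mu$, with $\kappa=1$ and $\tau=0$. Comparison with $0$ and (13) give $\langle L_hf,f\rangle\le Ch^{-d}$. By the Cauchy–Schwarz inequality,

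$$\|f\|_\infty^2\le C\langle L_hf,f\rangle\int\psi_h^{-1}\,d\xi\le Ch^{-2m}.$$

For small $h$, the measure $\tilde\mu$ is 3-regular at all scales in $[R(I(\mu)),h^{-\zeta}]$. Letting $h\to0$, we obtain an exact solution from (∗) and Lemma 7.

For uniqueness, let $(g,\alpha)$ and $(g',\alpha')$ be exact solutions. By (11), $(\alpha-\alpha')y(g-g')\le0$ μ-a.e. So (9) shows that $\omega\cdot(g-g')(r\,\cdot)$ is bounded in $H^m$ as $r\to\infty$. The Hölder embedding gives $|(g-g')(x)-(g-g')(0)|\le C|x/r|^\beta$ for all large $r$. Thus $g-g'$ is constant.

It now suffices to show that $v:=1-g$ is integrable, since the same then holds for $1-g'$. Put $c_1:=\min\{a_-,a_+-a_-\}$. By (11) and (13),

$$v\,L_0v\le v\mu_--v_+\mu_+\le-c_1|v|\,dx+|v|\sum_\pm|\mu_\pm-\lambda_\pm|\le-\frac{c_1}2|v|\,dx+\sigma'$$

with a finite measure $\sigma'$. Applying (9) to the bounded function $v(r\,\cdot)$ yields

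$$\frac{c_1}2\int\omega(x/r)^2|v(x)|\,dx\le\sigma'(\mathbb R^d)+Cr^{d-2m}.$$

Letting $r\to\infty$ gives $v\in L_1$.

Finally, let $I(\mu_j)\le K$ for all $j$. A bounded $g$ satisfies $A_g(r)\le r^q$ for large $r$. By Lemma 6, an exact solution for $\mu_j$ is therefore a $(\theta,R(K))$-solution for every θ. The last assertion follows from Lemma 7 and uniqueness. ◄

For $I(\mu)<\infty$ we define the *depth* $\Delta(\mu):=\sup(1-g_\mu)$. The constant of Lemma 2 is

$$J:=\inf\{I(\mu):I(\mu)<\infty,\ \Delta(\mu)\ge1\}.$$

We call an exact solution *saturated* if $\alpha(\cdot,-1)=1$ holds $\mu_-$-a.e. This is automatic if $\Delta(\mu)<2$. The next lemma is the source of the exponent γ.

**Lemma 9** *(i) We have $0<J<\infty$.*

*(ii) If $I(\mu)<J$, then $\Delta(\mu)<1$. If $I(\mu)<J/\gamma$, then $\Delta(\mu)<2$.*

*(iii) For each $J'>J$ there is a $\mu'$ with $I(\mu')<J'$ and $g_{\mu'}(0)<0$. There is also a $\mu''$ with $I(\mu'')<J'/\gamma$ that has no saturated exact solution.*

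*Proof:* (i) We have $g_\lambda=1$, with $\alpha(\cdot,1)=a_-/a_+$ and $\alpha(\cdot,-1)=1$. If $J=0$, then after translation there are $\mu_j$ with $I(\mu_j)\to0$ and $g_{\mu_j}(0)\le1/2$. By (13), $\mu_j\to\lambda$, which contradicts Lemma 8.

To see that $J<\infty$, take $v\in C_c^\infty$ with $0\le v\le1=v(0)$. By Lemma 5(i) there is a ball $B\supset\operatorname{supp}v$ outside of which $|L_0v|\le\min\{a_-,a_+-a_-\}$. Put $\alpha(\cdot,-1):=1$ and $K:=\|L_0v\|_\infty$. On $B$, give $\mu_+$ and $\mu_-$ the densities $K$ and $K+L_0v$, and let $\alpha(\cdot,1):=1$. Outside $B$, let $\mu:=\lambda$ and $\alpha(\cdot,1):=(a_--L_0v)/a_+$. Then $I(\mu)<\infty$ and $g_\mu=1-v$.

(ii) For $z>0$ let $\mu^{[z]}:=\mu^r$ with $r=z^{-1/(2m)}$, so that $I(\mu^{[z]})=z^{d/(2m)}I(\mu)$. Suppose that $(1-v,\alpha)$ is a saturated exact solution for μ and that $z\Delta(\mu)\le2$. Then $(1-zv(r\,\cdot),\alpha(r\,\cdot,\cdot))$ is an exact solution for $\mu^{[z]}$. Indeed, the equation follows from (10). The condition on $\alpha(\cdot,1)$ involves only the sign of $v$, and the value $\alpha(\cdot,-1)=1$ is admissible because $zv\le2$. Hence

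$$\Delta(\mu^{[z]})=z\Delta(\mu)\qquad\text{if μ has a saturated exact solution and }z\Delta(\mu)\le2 .\tag{14}$$

The first claim of (ii) holds by definition. If $I(\mu)<J/\gamma$, then $I(\mu^{[1/2]})<J$ and so $\Delta(\mu^{[1/2]})<1$. Now (14) with $z=2$ gives $\Delta(\mu)<2$.

(iii) Choose $\mu_0$ and $z>1$ with $\Delta(\mu_0)\ge1$ and $z^{d/(2m)}I(\mu_0)<J'$. Let $\mu_1:=(1-\delta)\mu_0+\delta\lambda$. Then $I(\mu_1)\le I(\mu_0)$ by convexity, and Lemma 8 gives $\Delta(\mu_1)>1/z$ for small $\delta>0$.

If $\Delta(\mu_1^{[z]})\le1$, then (14) with the factor $1/z$ would give $\Delta(\mu_1)\le1/z$. So $\Delta(\mu_1^{[z]})>1$, and a translate of $\mu_1^{[z]}$ serves as $\mu'$.

Let $\mu'':=\mu_1^{[2z]}$, so that $I(\mu'')<J'/\gamma$. A saturated exact solution for $\mu''$ would satisfy $g\ge-1$ $\mu''_-$-a.e. Since $\mu''_-$ has full support and $g$ is continuous, this means $\Delta(\mu'')\le2$. Then (14) with the factor $1/(2z)$ again gives the contradiction $\Delta(\mu_1)\le1/z$. ◄

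We need the large deviation principle for Poisson processes. Let $\Pi_{N,a'}$ be the law on $\mathcal M$ of $N^{-1}$ times a Poisson process with intensity $N\lambda_{a'}$. If $N_j\to\infty$ and $a^j\to a$, then for every open $U\subset\mathcal M$,

$$\liminf_j\frac{\log\Pi_{N_j,a^j}(U)}{N_j}\ge-\inf_UI,\qquad\limsup_j\frac{\log\Pi_{N_j,a^j}(U^c)}{N_j}\le-\inf_{U^c}I .\tag{15}$$

This is an instance of the abstract Gärtner–Ellis theorem [4, Cor. 4.6.14]. The laws are exponentially tight, by Chernoff bounds for the masses of balls. For $\varphi\in C_c(\mathbb R^d\times Y)$, the scaled logarithmic moment generating functions equal $\int(e^\varphi-1)\,d\lambda_{a^j}$. Their limit is finite and Gateaux differentiable in φ, and its Legendre transform is $I$.

**Proof of Lemma 2:** We take $O$ so small that $2/3<a'_\pm/a_\pm<3/2$ for all $a'\in O$, and we shrink it further in Step 3. We may assume $|Z|>0$.

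*Step 1: the magnified problem.* For $x\in Z$ and a ρ-pair with $\kappa:=\rho/\rho_N\in[1,2]$, put

$$\mu_{T,x}:=\frac1N\sum_i\delta_{((x_i-x)/h,\ y_if^*(x))},\qquad g_x:=f^*(x)\,g(x+h\,\cdot).$$

Averaging the $\alpha_i$ over coinciding samples, we regard α as a function on the atoms of $\mu_{T,x}$. By (4) and (10), $(g_x,\alpha)$ satisfies (11) for $\mu_{T,x}$, with $\tau=\kappa h^{2m}\psi(0)f^*(x)b$. Lemma 1(ii) gives $\|g_x\|_\infty\le C_0h^{-m}$ and $|\tau|\le C_0h^m$, with $C_0$ depending only on $k$. These are the bounds required in (∗).

*Step 2: the local law of the sample.* We use Lebesgue's differentiation theorem for measures [12, Ch. 7]. For almost every $x\in Z$, the measures $A\times\{y\}\mapsto r^{-d}P((x+rA)\times\{yf^*(x)\})$ converge to $\lambda_{a(x)}$ as $r\to0$, in total variation on bounded sets. The integrals of ω converge too, because $p>d$ and $r^{-d}P_X(x+B_r)$ is bounded in $r>0$. Moreover, for almost every $x\in Z$,

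$$P_X\big((x+B_r)\cap\{f^*\ne f^*(x)\}\big)=o(r^d).\tag{16}$$

Fix such an $x$. For $0\le\varphi\in C_c(\mathbb R^d\times Y)$ we obtain

$$\mathbb E\exp\Big(-\int\varphi\,d\mu_{T,x}\Big)\to\exp\Big(-N\int(1-e^{-\varphi/N})\,d\lambda_{a(x)}\Big).$$

So the law of $\mu_{T,x}$ converges weakly to $\Pi_{N,a(x)}$.

Now let $1\le r\le h^{-\zeta}$. Since $hr\to0$ uniformly, the expectations of the quantities in the definition of regularity converge, uniformly in $r$, to their values for $\lambda_{a(x)}$. After multiplication by $Nr^d$, each quantity is a sum of independent variables in $[0,1]$. By Chernoff's bounds, for large $n$ the measure $\mu_{T,x}$ fails to be 2-regular at scale $r$ with probability at most $Ce^{-cNr^d}$. Here $C$ and $c$ do not depend on $x$, $N$ or $r$. We fix a dyadic $R\ge r_0$ such that

$$\sum_{r\ge R\text{ dyadic}}Ce^{-cNr^d}\le\varepsilon_N:=e^{-2NJ/\gamma}\qquad\text{for all }N\ge1 .\tag{17}$$

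*Step 3: four local events.* Take $\mu'$ and $\mu''$ from Lemma 9(iii) with $J'=(1+\eta/4)J$. We claim that there are $\theta\in(0,1]$, $S\ge1$ and open sets

$$U_1\supset\{I\le(1-\eta/4)J\},\qquad U_2\supset\{I\le(1-\eta/4)J/\gamma\},\qquad U_3\ni\mu',\qquad U_4\ni\mu''$$

with two properties. First, membership in each $U_l$ depends only on the restriction of a measure to $B_S\times Y$. Second, every $(\theta,R)$-solution $(g,\alpha)$ for a measure μ satisfies

$$\begin{aligned}\mu\in U_1&\ \Rightarrow\ g(0)>0,&\qquad\mu\in U_2&\ \Rightarrow\ g>-1\text{ on }B_1,\\\mu\in U_3&\ \Rightarrow\ g(0)<0,&\mu\in U_4&\ \Rightarrow\ \int_{B_S}\big(1-\alpha(\cdot,-1)\big)\,d\mu_-\ge1/S .\end{aligned}\tag{18}$$

To see this, let $I(\mu)\le(1-\eta/4)J$. Suppose that the first implication fails on every neighbourhood of μ and for every θ. Then there are $\mu_j\to\mu$ with $(1/j,R)$-solutions satisfying $g_j(0)\le0$. Lemmas 7 and 8 give $g_\mu(0)\le0$, contradicting Lemma 9(ii). So some neighbourhood and some θ work, and the neighbourhood can be defined by finitely many compactly supported test functions. Finitely many such neighbourhoods cover the compact sublevel set, and we let $U_1$ be their union. The same argument gives $U_2$ and $U_3$.

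If there were no $U_4$, we would find $\mu_j\to\mu''$ with $(1/j,R)$-solutions such that $\int_{B_j}(1-\alpha_j(\cdot,-1))\,d(\mu_j)_-<1/j$. Lemma 7 would then give a saturated exact solution for $\mu''$, which is impossible. Taking the smallest θ and a sufficiently large $S$ proves the claim.

Let $p_l:=\inf_{a'\in O}\Pi_{N,a'}(U_l)$. Since (15) holds along all sequences, we can shrink $O$ and choose $N_0$ so that for $N\ge N_0$,

$$\begin{aligned}1-p_1&\le e^{-(1-\eta/2)NJ},&\qquad1-p_2&\le e^{-(1-\eta/2)NJ/\gamma},\\p_3&\ge e^{-(1+\eta/2)NJ},&p_4&\ge e^{-(1+\eta/2)NJ/\gamma}.\end{aligned}\tag{19}$$

*Step 4: concentration.* Fix $N\ge N_0$ and $l\in\{1,\dots,4\}$. For $K\in\{2,3\}$, let $Z_l^K(T)$ be the set of $x\in Z$ such that

- $\mu_{T,x}\in U_l$,
- $\mu_{T,x}$ is $K$-regular at all dyadic scales in $[R,h^{-\zeta}]$, and
- $f^*(x_i)=f^*(x)$ whenever $|x_i-x|\le Sh$.

We show that

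$$|Z_l^3(T)|\ge(p_l-4\varepsilon_N)|Z|\qquad\text{w.o.p.}\tag{20}$$

The weak convergence in Step 2, together with (16), (17) and Fatou's lemma, gives $\liminf_n\mathbb E|Z_l^2(T)|\ge(p_l-\varepsilon_N)|Z|$. Since $|Z_l^2|\le|Z|$, for large $n$ there is a compact set $\mathcal T$ of training sets with $P^n(\mathcal T)\ge\varepsilon_N$ on which $|Z_l^2|\ge(p_l-3\varepsilon_N)|Z|$.

Apply the bounded differences inequality [10] to the Hamming distance from $\mathcal T$. As $P^n(\mathcal T)\ge\varepsilon_N$, the mean of this distance is $O(\sqrt n)$. So for each $\delta>0$, w.o.p. $T$ differs from some $T'\in\mathcal T$ in at most $\delta n$ places.

Let $\Lambda:=\frac1n\sum(\delta_{x_i}+\delta_{x_i'})$, where the sum runs over these places, and let $u>0$. By the Hardy–Littlewood maximal inequality [12, Ch. 7], all $x$ outside a set of measure $C\delta/u$ satisfy $\Lambda(x+B_r)\le ur^d$ for all $r>0$. For such $x$,

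$$|\mu_{T,x}-\mu_{T',x}|(B_r\times Y)\le ur^d\qquad\text{for all }r>0 .$$

This bound is invariant under the rescaling $\mu\mapsto\mu^r$. Since ω is radially decreasing and integrable, for small $u$ the 2-regularity of $\mu_{T',x}$ at any scale implies the 3-regularity of $\mu_{T,x}$ at that scale. If also $uS^d<1/N$, then $\Lambda(x+B_{Sh})<1/n$, so this ball contains no changed sample.

Fix such a $u$. Then $Z_l^2(T')\setminus Z_l^3(T)$ has measure at most $C\delta/u$. Choosing δ with $C\delta/u\le\varepsilon_N|Z|$ proves (20).

*Step 5: conclusion.* Let $n$ be large, let (20) hold for all four $l$, and let $\rho_N\le\rho\le(1+\theta)\rho_N$. By Step 1 and (∗), $(g_x,\alpha)$ is a $(\theta,R)$-solution for $\mu_{T,x}$ whenever $x\in Z_l^3(T)$. So (18) applies.

It follows that $f^*g>0$ on $Z_1^3(T)$ and $f^*g<0$ on $Z_3^3(T)$. For $x\in Z_2^3(T)$, every sample with $|x_i-x|\le h$ and $y_i\ne f^*(x_i)$ has $y_ig(x_i)<1$, and hence $\alpha_i=1$. Thus $Z_2^3(T)$ does not meet $E$. For $x\in Z_4^3(T)$ we have

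$$\sum_{i:\,y_i\ne f^*(x_i)}(1-\alpha_i)\,\mathbf 1_{\{|x_i-x|\le Sh\}}\ge N/S .$$

Integrating over $x$ and using $nh^d=N$ gives $S|B_S|\,D\ge|Z_4^3(T)|$. These four facts, together with (19) and (20), yield (5) and (6) after enlarging $N_0$. ◄
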